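# The Exact Number of Samples in an Amplitude-Correcting Gradient Stencil

Claude

*Autonomous unpublished manuscript*

**Abstract.** X-ray optics are aligned from readings $T(t)f(\mathbf x)$, taken one at a time, where $f$ is the transmission and $T$ is an unknown, drifting beam amplitude. Breckling et al. estimate $\nabla f$ in $n$ dimensions from at least $4n+5$ such readings. We determine how few suffice when $f$ and $T$ are smooth and positive and the readings are noise-free. For a stencil with spatial scale $\delta$ and time scale $h$, the least number of readings that permits an error of $O(\delta^2+h^{p+1}/\delta)$ is
$$\max\Big\{n+p+1,\ \min\big\{3n-1,\ 2n+\lceil 2p/3\rceil\big\}\Big\}.$$
The lower bound covers nonlinear estimators. If the readings must be equally spaced in time, the same expression with $3p/4$ in place of $2p/3$ is sufficient for every $n$, and necessary once $n$ exceeds an absolute constant. For the four axes of a compound refractive lens, eleven equally spaced readings give an error of $O(\delta^2+h^7/\delta)$, and no eleven readings give $O(\delta^2+h^8/\delta)$.

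## 1 Introduction

A compound refractive lens (CRL) is aligned by driving four motors until the transmitted X-ray intensity is largest. At a free-electron laser, the source brightness changes while the motors move. The difference between two readings therefore mixes the slope of the transmission with the drift of the source. Separating the two takes additional readings, and each reading takes beam time.

Formally, a reading at position $\mathbf x\in\mathbb R^n$ and time $t$ returns
$$F(\mathbf x,t)=T(t)f(\mathbf x),$$
and only one position can be read at a time. Breckling et al. [1] estimate $\nabla f(\mathbf x_c)$ from $N>n$ antipodal pairs at distance $\delta$ from $\mathbf x_c$. They return to $\mathbf x_c$ between visits in order to track $T$. This takes $4N+1$ readings at spacing $h$. For $f\in\mathcal C^3$, $T\in\mathcal C^4$ and $h^3<\delta$, they state a noise-free error bound of order $h+\delta^2$. We ask how far the number of readings can be lowered, and how far the order in $h$ can be raised.

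After taking logarithms, the task is to separate $n$ linear effects from all quadratic effects and from a time trend. Each half of this task is classical.

Without a trend, Webb [2] and Margolin [3] showed that two-level designs need $2n$ runs to separate main effects from interactions. The screening designs of Jones and Nachtsheim [4] remove all second-order effects in $2n+1$ runs. For finite differences on a steady objective, see [5, 6].

Without quadratic effects, a trend of degree $p$ can be removed in $n+p+1$ runs by taking the factor levels orthogonal to it, an idea that goes back to Box [7]. Trend-free run orders for factorial designs are constructed in [8], and drift-cancelling sign patterns and filters are used in metrology [9, 10].

We know of no earlier determination of the least number of runs when both requirements are imposed. The evident upper bound is $2n+p$: take central differences, and read one of the positions $p$ more times.

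We show that the true count has three regimes. At first, each degree of drift costs two thirds of a reading. Once the count reaches $3n-1$, further degrees are free, up to $p=2n-2$. After that, each degree costs one reading. On the equally spaced clock used in [1], and for large $n$, the initial cost is three quarters of a reading instead. The difference arises because, for large $n$, a stencil that improves on this count must pair many of its sample times through a rational function of degree three. An arithmetic progression contains too few such pairs.

Section 2 gives the definitions and the theorems. Section 3 presents the stencils that attain the bounds, and Section 4 specializes them to CRL alignment. Section 5 concludes. The remaining proofs, including all lower bounds, are in Appendix A.

## 2 Minimal Amplitude-Correcting Differencing Schemes

Fix integers $n\ge1$ and $p\ge0$. Let $\mathcal P_p$ denote the real polynomials in one variable of degree at most $p$.

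**Definition 1 (Stencil).** A *stencil* is a list of $M$ pairs $(t_k,\mathbf z_k)\in\mathbb R\times\mathbb R^n$ with distinct times $t_k$. It is *uniform* if the times form an arithmetic progression. For $\delta,h\in(0,1]$, its readings and its mean amplitude are
$$F_k=T(ht_k)\,f(\mathbf x_c+\delta\mathbf z_k),\qquad \mu_T=\frac1M\sum_k T(ht_k).$$

We call $(f,T)$ *admissible* if both functions are positive and the following hold.

- The partial derivatives of $\log f$ of orders $0,\dots,3$ are continuous and bounded by $1$ in absolute value for $\|\mathbf x-\mathbf x_c\|\le1+\max_k\|\mathbf z_k\|$.
- The derivatives of $\log T$ of orders $0,\dots,p+1$ are continuous and bounded by $1$ in absolute value for $|t|\le1+\max_k|t_k|$.

The bound $1$ affects only constants. As in [1], the estimator may be told $\mu_T$.

**Definition 2 (Correcting Stencil).** A stencil is *$p$-correcting* if there are a function $\Phi$ and a constant $C$ such that
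$$\big\|\Phi(F_1,\dots,F_M,\mu_T,\delta,h)-\nabla f(\mathbf x_c)\big\|\le C\Big(\delta^2+\frac{h^{p+1}}{\delta}\Big)\tag{1}$$
for all admissible $(f,T)$ and all $\delta,h\in(0,1]$. We write $M^*(n,p)$ for the least size of a $p$-correcting stencil, and $M^*_{\rm u}(n,p)$ for the least size of a uniform one.

### 2.1 The Sample Counts

The first theorem is a routine reduction to linear algebra.

**Theorem 1 (Criterion).** *The following are equivalent.*

*(a) The stencil is $p$-correcting.*

*(b) If $\mathbf g\in\mathbb R^n$, a symmetric matrix $H$ and $u\in\mathcal P_p$ satisfy*
$$\mathbf g\cdot\mathbf z_k+\mathbf z_k^TH\mathbf z_k+u(t_k)=0\quad\text{for all }k,\tag{2}$$
*then $\mathbf g=\mathbf 0$.*

*(c) There are weights $\mathbf w_k\in\mathbb R^n$ such that $\sum_k\mathbf w_k\mathbf z_k^T=I$ and $\sum_k\mathbf w_k\big(\mathbf z_k^TH\mathbf z_k+u(t_k)\big)=\mathbf 0$ for all $H$ and all $u\in\mathcal P_p$.*

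*For such weights, the estimate*
$$\hat{\mathbf g}=\frac1\delta\sum_k\mathbf w_k\log F_k\tag{3}$$
*approximates $\nabla\log f(\mathbf x_c)$ to the order in (1), without using $\mu_T$. It is exact when $\log f$ is quadratic and $\log T\in\mathcal P_p$.*

The next two theorems are the main results.

**Theorem 2 (Arbitrary Sample Times).** *For all $n\ge1$ and $p\ge0$,*
$$M^*(n,p)=\max\Big\{n+p+1,\ \min\big\{3n-1,\ 2n+\lceil 2p/3\rceil\big\}\Big\}.$$

**Theorem 3 (Equally Spaced Sample Times).** *For all $n\ge1$ and $p\ge0$,*
$$M^*_{\rm u}(n,p)\le\max\Big\{n+p+1,\ \min\big\{3n-1,\ 2n+\lceil 3p/4\rceil\big\}\Big\}.$$
*There is an absolute constant $n_0$ such that equality holds for all $n\ge n_0$ and all $p$.*

The two expressions agree whenever $\lceil2p/3\rceil\ge n-1$. Since $M^*\le M^*_{\rm u}$, the theorems determine $M^*_{\rm u}(n,p)$ for all but finitely many pairs $(n,p)$. The lower bound in Theorem 3 comes from a structural result that holds for any sample times.

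**Theorem 4 (Structure of Shorter Stencils).** *Let $n>60$. Suppose a $p$-correcting stencil has $M\le3n-2$ and $M<2n+3p/4$. Then there are a rational function $\rho\in\mathbb C(t)$ of degree three and at least $n/3$ disjoint pairs $\{s,t\}$ of sample times with $\rho(s)=\rho(t)$.*

## 3 Demonstrations

Three families of stencils give the upper bounds. We write $\mathbf e_j$ for the standard basis vectors.

### 3.1 An Alternating Stencil

Let $p\ge2n-2$ and $M=n+p+1$. Use the times $t_k=k$ for $k=0,\dots,M-1$, and put $b_k=2^{1-M}\binom{M-1}{k}$. Let $\phi_0,\dots,\phi_{n-1}$ be the orthonormal polynomials of degrees $0,\dots,n-1$ for the weights $b_k$, that is, the normalized Krawtchouk polynomials. Set
$$\mathbf z_k=(-1)^k\big(\phi_0(k),\dots,\phi_{n-1}(k)\big),\qquad\mathbf w_k=b_k\mathbf z_k.$$

Orthonormality gives $\sum_k\mathbf w_k\mathbf z_k^T=I$. The signs cancel in $\mathbf z_k^TH\mathbf z_k$, so this is a polynomial in $k$ of degree at most $2n-2\le p$. The curvature of $\log f$ thus has the same form as the drift, and one filter removes both. Indeed, for $v\in\mathcal P_p$, the sum $\sum_k(-1)^kb_k\phi_j(k)v(k)$ is a multiple of the $(M-1)$-th difference of a polynomial of degree at most $M-2$. It therefore vanishes, and (c) holds.

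### 3.2 A Stencil Timed by a Cubic

Let $E=\lceil2p/3\rceil\le n$ and $\rho(t)=t^3-3t$. For $s\in(-1,1)$, the equation $\rho(t)=\rho(s)$ has three roots $s^-<s<s^+$, whose sum is zero. Different values of $s$ give disjoint triples.

Every $u\in\mathcal P_p$ can be written uniquely as $u_0(\rho)+tu_1(\rho)+t^2u_2(\rho)$ with polynomials $u_i$. Hence
$$(Du)(s):=\frac{u(s^+)-u(s^-)}{s^+-s^-}=u_1(\rho(s))-s\,u_2(\rho(s)).$$
When nonzero, the two terms on the right have different degrees modulo $3$. So $Du=0$ exactly when $u$ is a polynomial in $\rho$, and $D\mathcal P_p$ has dimension $p-\lfloor p/3\rfloor=E$. We can therefore choose distinct $s_1,\dots,s_n\in(-1,1)$ so that no nonzero member of $D\mathcal P_p$ vanishes at all of $s_1,\dots,s_E$.

For each $j\le n$, read at offset $\mathbf e_j$ at time $s_j^-$ and at offset $-\mathbf e_j$ at time $s_j$. For $j\le E$, read at $\mathbf e_j$ again at time $s_j^+$. This takes $2n+E$ readings.

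If (2) holds, the repeated offsets give $(Du)(s_j)=0$ for $j\le E$. Thus $u$ is a polynomial in $\rho$, and $u(s_j^-)=u(s_j)$ for every $j$. Subtracting the equations at these two times gives $g_j=0$, so (b) holds.

### 3.3 A Mirror Stencil

Let $m=\lfloor p/4\rfloor+1\le n$. Take
$$M=2n+p+1-m=2n+\lceil3p/4\rceil$$
equally spaced times, symmetric about $0$. At the central $p+1+m$ times, use
$$\mathbf z_k=\pm\big(1,t_k^2,\dots,t_k^{2m-2},0,\dots,0\big),$$
with the plus sign at the first $p+1$ of them and the minus sign at the last $m$. The remaining times form $n-m$ pairs $\pm t$. Assign to them the offsets $\pm\mathbf e_j$, using one pair for each $j>m$.

At the central times, (2) reads $\pm v(t^2)+y(t^2)+u(t)=0$, where $v(s)=\sum_{j\le m}g_js^{j-1}$ and $\deg y\le2m-2$. The polynomial $v(t^2)+y(t^2)+u(t)$ has degree at most $p$ and has $p+1$ zeros. It therefore vanishes identically, and in particular $u$ is even.

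The last $m$ central times are positive, and there we obtain $2v(t^2)=0$. Hence $g_1=\dots=g_m=0$. Since $u$ is even, the outer pairs give $g_j=0$ for $j>m$. So (b) holds.

## 4 Compound Refractive Lens Alignment

### 4.1 The Gaussian Transmission Model

With the background subtracted, the CRL transmission model of [11], which is used in [1], is
$$f(\mathbf x)=a\exp\big(-(\mathbf x-\hat{\mathbf x})^TA(\mathbf x-\hat{\mathbf x})\big),\qquad a>0,\quad A\text{ positive definite}.\tag{4}$$
On this model, (3) has no spatial truncation error. Adaptive sampling cannot lower the counts.

**Corollary 1.** *Let $f$ have the form (4) with unknown parameters, and let $\log T\in\mathcal P_p$ be unknown. Consider deterministic procedures that take noise-free readings at distinct times and return $\nabla\log f(\mathbf x_c)$ exactly. They may choose positions, times and the stopping point adaptively. The least worst-case number of readings is $M^*(n,p)$. If the times must be $h,2h,3h,\dots$, it is $M^*_{\rm u}(n,p)$.*

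### 4.2 Stencils for Four Axes

For $n=4$, Theorems 2 and 3 give the following values.

| $p$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | $\ge7$ |
|---|---|---|---|---|---|---|---|---|
| $M^*(4,p)$ | 8 | 9 | 10 | 10 | 11 | 11 | 11 | $p+5$ |
| $M^*_{\rm u}(4,p)$ | 8 | 9 | 10 | 10 or 11 | 11 | 11 | 11 | $p+5$ |

By comparison, the scheme of [1] takes at least 21 readings, and its simulated alignment takes 33.

For $p=6$, the stencil of Section 3.1 is as follows. With $k=0,\dots,10$ and $s=2k-10$,
$$\mathbf z_k=(-1)^k\Big(1,\ \frac{s}{\sqrt{10}},\ \frac{s^2-10}{\sqrt{180}},\ \frac{s^3-28s}{\sqrt{4320}}\Big),\qquad
\hat{\mathbf g}=\frac1{1024\,\delta}\sum_{k=0}^{10}\binom{10}{k}\mathbf z_k\log F_k .$$

Minimal stencils can amplify noise considerably. Independent centered errors of variance $\sigma^2$ in the $\log F_k$ add $\sigma^2\delta^{-2}\sum_k\|\mathbf w_k\|^2$ to the mean squared error of (3). If all $\|\mathbf z_k\|\le1$, taking the trace in (c) gives $\sum_k\|\mathbf w_k\|\ge n$, and so $\sum_k\|\mathbf w_k\|^2\ge n^2/M$.

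When $p\ge2n$ and the times are unrestricted, a minimal stencil comes within a factor of two of this limit. Take $M=n+p+1$ and, for $k=1,\dots,M$,
$$\theta_k=\frac{(k-\frac12)\pi}{M},\quad t_k=\cos\theta_k,\quad\mathbf z_k=\frac1{\sqrt n}\big(\cos((M-j)\theta_k)\big)_{j=1}^n,\quad\mathbf w_k=\frac{2n}{M}\mathbf z_k.$$
Since $\cos((M-j)\theta_k)=(-1)^{k-1}\sin(j\theta_k)$, every quadratic form in $\mathbf z_k$ is a polynomial in $t_k$ of degree at most $2n$. The discrete orthogonality of $\cos(i\theta_k)$, $0\le i<M$, then gives (c), and also $\sum_k\|\mathbf w_k\|^2=2n^2/M$.

## 5 Conclusions

For positive functions and noise-free readings, Theorem 2 gives the exact trade-off between the length of a second-order gradient stencil and its order of amplitude correction. Returns to the center are unnecessary. With $p=3$, at most $2n+3$ equally spaced readings give the bound $O(h+\delta^2)$ for $h^3<\delta$ that is stated in [1]. With $M\ge3n-1$ readings, the largest attainable exponent $p+1$ in (1) is $M-n$.

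For equally spaced times, finitely many pairs $(n,p)$ remain undecided, among them $(4,3)$. We have not computed $n_0$. We have also not determined the least noise amplification of a minimal uniform stencil, which matters when detector noise dominates the drift.

## Appendix A: Accuracy Estimates and Lower Bounds

### A.1 The Criterion

Define the subspaces
$$V=\{(\mathbf g\cdot\mathbf z_k)_k:\mathbf g\in\mathbb R^n\},\qquad Q=\{(\mathbf z_k^TH\mathbf z_k)_k:H=H^T\}$$
of $\mathbb R^M$. Let $P\subseteq\mathbb R^M$ be the restriction of $\mathcal P_p$ to the sample times. Condition (b) says that
$$\dim V=n,\qquad V\cap(Q+P)=0.\tag{5}$$

*Proof of Theorem 1.* Given (5), there is a linear map $\mathbb R^M\to\mathbb R^n$ that sends $(\mathbf g\cdot\mathbf z_k)_k$ to $\mathbf g$ and annihilates $Q+P$. Its columns are the weights in (c). So (b) implies (c).

Assume (c), and let $\mathbf g=\nabla\log f(\mathbf x_c)$. By Taylor's theorem, there are $H$ and $u\in\mathcal P_p$ with
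$$\log F_k=\delta\,\mathbf g\cdot\mathbf z_k+\mathbf z_k^TH\mathbf z_k+u(t_k)+O(\delta^3+h^{p+1}).$$
There is no remainder if $\log f$ is quadratic and $\log T\in\mathcal P_p$. This proves both claims about (3). It also gives
$$F_ke^{-\delta\hat{\mathbf g}\cdot\mathbf z_k}=T(ht_k)f(\mathbf x_c)\big(1+O(\delta^2+h^{p+1})\big).$$
Hence $\Phi=\hat{\mathbf g}\,(M\mu_T)^{-1}\sum_kF_ke^{-\delta\hat{\mathbf g}\cdot\mathbf z_k}$ satisfies (1), and (a) holds.

Finally, suppose (2) holds with $\mathbf g\ne\mathbf 0$. Take $\delta=h^{p/2+1/4}$ and set
$$f(\mathbf x_c+\mathbf y)=\lambda e^{\varepsilon(\delta\mathbf g\cdot\mathbf y+\mathbf y^TH\mathbf y)},\qquad T(t)=\lambda^{-1}e^{\varepsilon\delta^2u(t/h)},\qquad\lambda=\frac1M\sum_ke^{\varepsilon\delta^2u(t_k)}.$$
Since $\delta^2\le h^p$, this pair is admissible for a small $\varepsilon>0$ independent of $h$. It gives $F_k=1$ and $\mu_T=1$, as does the pair $f=T=1$. The two gradients differ by $\lambda\varepsilon\delta\mathbf g$, where $\lambda\to1$ as $h\to0$. The right side of (1) is $C\delta(\delta+h^{1/2})=o(\delta)$. So (a) fails. ∎

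*Proof of Corollary 1.* Formula (3) gives the upper bounds. For the lower bounds, take $\mathbf x_c=\mathbf 0$ and run the procedure on $f_0(\mathbf x)=e^{-\|\mathbf x\|^2}$ and $T=1$. The times and positions that it selects form a stencil.

Suppose (2) holds for this stencil with $\mathbf g\neq\mathbf 0$. For small $\varepsilon$, the pair $f=f_0e^{\varepsilon(\mathbf g\cdot\mathbf x+\mathbf x^TH\mathbf x)}$, $T=e^{\varepsilon u}$ belongs to the model. It produces the same readings, and hence the same run, but has a different value of $\nabla\log f(\mathbf 0)$. The stencil must therefore satisfy (b). ∎

### A.2 Arbitrary Sample Times

For a subspace $W\subseteq\mathbb R^m$, let $W^2$ be the span of the coordinatewise products of its elements. Thus $Q=V^2$. We use the version of Kneser's theorem due to Mirandola and Zémor [12, Theorem 3.3]: if $W\ne0$, then
$$\dim W^2\ge2\dim W-\dim\{y\in\mathbb R^m:yW^2\subseteq W^2\}.\tag{6}$$

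The next definition records the information that we need about a short stencil.

**Definition 3 (Block System).** A *block system* consists of integers $d,E\ge0$, a subspace $U\subseteq\mathcal P_{d+E}$ of dimension $d+1$, and finitely many disjoint, nonempty, finite sets $B\subset\mathbb R$, called *blocks*. Each block carries integers $a_B,\omega_B,e_B\ge0$.

For a finite set $S$, write $r(S)=\dim U|_S$. Put $R_B=a_B+\omega_B$ and $\omega=\sum_B\omega_B$. A block is *tight* if $a_B=\omega_B+1$. Let $\chi_B=1$ for tight blocks and $\chi_B=0$ otherwise, and let $c=\sum_B\chi_B$. A tight block with $\omega_B=0$ is a *line block*. We require the following.

- **(S1)** $|B|=2a_B+\omega_B+e_B$, $\ a_B\le\omega_B+1$, and $r(B)\le R_B$.
- **(S2)** An element of $U$ that vanishes at one point of a line block vanishes on that whole block.
- **(S3)** $\sum_Be_B\ge E$ and $c\ge E+2$.

Note that $R_B\le2\omega_B+\chi_B$ and $a_B\ge\chi_B$. Moreover, every family $\mathcal F$ of blocks satisfies
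$$\sum_{B\in\mathcal F}R_B\le d\quad\Longrightarrow\quad\sum_{B\in\mathcal F}(a_B+e_B)\le E.\tag{7}$$
To see this, let $S$ be the union of the family. The elements of $U$ that vanish on $S$ form a space of dimension $d+1-r(S)\ge1$. All of them are multiples of $\prod_{s\in S}(t-s)$, so this dimension is at most $d+E+1-|S|$. Thus $|S|-r(S)\le E$, and (S1) gives (7).

**Lemma 1.** *A $p$-correcting stencil has $M\ge n+p+1$. If also $M\le3n-2$ and $M\le2n+p$, then its sample times are partitioned by the blocks of a block system with*
$$d+E=p,\qquad E+\omega=M-2n,\qquad c\ge n-\omega.$$

*Proof.* By (5), $n+\min(M,p+1)\le M$. This gives the first claim.

Index the coordinates of $\mathbb R^M$ by the sample times. Partition the times into as many blocks as possible, subject to $Q=\bigoplus_BQ_B$, where a subscript denotes restriction. Then $Q_B=V_B^2$.

Suppose $yQ_B\subseteq Q_B$. The indicator of each level set of $y$ is a polynomial in $y$, so it also preserves $Q_B$. By maximality of the partition, $y$ is constant. Hence (6) gives
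$$\dim Q_B\ge\max\{\dim V_B,\ 2\dim V_B-1\},\tag{8}$$
and this is also true when $V_B=0$.

By (5), the map $V\to\bigoplus_B\mathbb R^B/Q_B$ is injective. We can therefore choose integers with
$$0\le a_B\le\min\{\dim V_B,\ |B|-\dim Q_B\},\qquad\sum_Ba_B=n.$$
Put $\omega_B=\dim Q_B-a_B$, $\ e_B=|B|-\dim Q_B-a_B$, and $E=\sum_Be_B$. By (8) and the choice of $a_B$, these are nonnegative and satisfy the first two conditions of (S1). Summing over the blocks gives $E+\omega=M-2n$. Consequently $E\le p$, and
$$c\ge\sum_B(a_B-\omega_B)=n-\omega\ge E+2.$$

The space $V\oplus Q$ has codimension $E$ in $\mathbb R^M$. So the polynomials in $\mathcal P_p$ whose restrictions lie in $V\oplus Q$ contain a subspace $U$ of dimension $d+1$, where $d=p-E$. By (5), these restrictions lie in $Q$. Thus $r(B)\le\dim Q_B=R_B$.

On a line block, $Q_B$ is one-dimensional. A vector spanning it has no zero entry, since otherwise the partition could be refined. This gives (S2). ∎

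**Lemma 2.** *Every block system satisfies $2d\le E+2\omega$.*

*Proof.* We use a standard fact: if $k$ positive integers have sum less than $2k$, then every integer from $0$ to that sum is a subset sum. To prove it, list the integers as $v_1\le\dots\le v_k$. If $v_j\ge2+\sum_{i<j}v_i$ for some $j$, the total is at least $(j-1)+(j+1)+2(k-j)=2k$. So $v_j\le1+\sum_{i<j}v_i$ for all $j$, and the fact follows by induction.

Choose integers $0\le e_B'\le e_B$ with sum $E$. Take all blocks with $e_B'>0$, and add tight blocks until exactly $E+2$ of the chosen blocks are tight. This is possible by (S3). For the chosen blocks, the numbers $\chi_B+e_B'$ are positive, there are at least $E+2$ of them, and their sum is $2E+2$. The chosen blocks therefore split into two families, each with $\sum(\chi_B+e'_B)=E+1$.

By (7), each family has $\sum R_B\ge d+1$. Adding these inequalities and using $R_B\le2\omega_B+\chi_B$ gives $2d+2\le2\omega+E+2$. ∎

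*Proof of Theorem 2.* For $p\ge2n-2$, Section 3.1 gives a stencil of size $n+p+1$. Condition (b) for one degree implies it for all smaller degrees, so $3n-1$ readings suffice for $p\le2n-2$. Whenever $2n+\lceil2p/3\rceil<3n-1$, Section 3.2 applies. This proves the upper bound.

Conversely, Lemma 1 gives $M\ge n+p+1$. Suppose that $M\le3n-2$ and $M<2n+2p/3$. Then Lemmas 1 and 2 give
$$2p=2d+2E\le3E+2\omega\le3(M-2n),$$
a contradiction. ∎

### A.3 Reducing a Block System

Call a block system *critical* if
$$3d\ge E+1+4\omega.\tag{9}$$
For the system of Lemma 1, this is equivalent to $M<2n+3p/4$. Combining (9) with Lemma 2 gives $3E+6\omega\ge2E+2+8\omega$. Hence every critical system satisfies
$$E\ge2\omega+2,\qquad d\ge2\omega+1,\qquad E\ge d+1.\tag{10}$$
The second inequality follows from the first and (9), and the third from the first and Lemma 2.

Call a critical system *reduced* if every block has $|B|<4(r(B)-\omega_B)$.

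**Lemma 3.** *From any critical system one can obtain a reduced system whose blocks are among the original blocks, without decreasing $c-E/2$.*

*Proof.* First, every block of a critical system has $R_B\le d$. Otherwise $2\omega_B\ge d$. By (9), any $E+1$ tight blocks $B'$ other than $B$ then satisfy
$$\sum R_{B'}\le E+1+2(\omega-\omega_B)\le3d-4\omega_B\le d,$$
which contradicts (7).

Now suppose that $|B|\ge4(r(B)-\omega_B)$. Delete $B$, and replace $U$ by
$$\Big\{u\Big/\prod_{s\in B}(t-s)\ :\ u\in U,\ u|_B=0\Big\}.$$
Put $\nu=|B|-r(B)$, so that $\nu\ge a_B+e_B$. The new values of $d,E,\omega,c$ are
$$d-r(B)\ge0,\qquad E-\nu\ge0,\qquad\omega-\omega_B,\qquad c-\chi_B.$$
Conditions (S1) and (S2) persist, because the divisor has no zero on the other blocks. The quantity $3d-E-4\omega$ changes by $|B|-4r(B)+4\omega_B\ge0$, so (9) persists.

If $B$ is tight, then $\nu\ge2$. Indeed, $\nu=1$ would force $a_B=1$, $\omega_B=e_B=0$, $|B|=2$ and $r(B)=1$, contrary to the choice of $B$. So $\nu\ge\max(e_B,2\chi_B)$ in all cases. It follows that (S3) persists and that $c-E/2$ does not decrease. Repeat the deletion until the system is reduced. ∎

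**Lemma 4.** *In a reduced system, every line block has $r(B)=1$ and has two or three points. Let $L$ be the number of line blocks, and let $\tau$ be the number with three points, which we call triples. Then*
$$L\ge c-\omega,\qquad\tau\ge E-2\omega,\qquad2d\le E\le3d-1,\qquad d>4\omega.$$

*Proof.* If $\omega_B=0$, then $1\le|B|<4r(B)\le4a_B\le4$. So $B$ is a line block, $r(B)=1$, and $|B|=2+e_B\in\{2,3\}$. Let $b\le\omega$ be the number of blocks with $\omega_B\ge1$. Then $L\ge c-b$. For each of these $b$ blocks, $|B|\le4a_B-1$ gives $e_B\le\omega_B+1\le2\omega_B$. By (S3), $\tau\ge E-2\omega$.

It remains to prove $E\ge2d$, since the other claims then follow from (9). Suppose $E<2d$, and put $\theta=E-d+1$. By (10), $1\le\theta\le\min(d,\tau)$.

Call a block *good* if $e_B\ge\omega_B$, that is, if $a_B+e_B\ge R_B$. All line blocks are good, and triples have $a_B+e_B=R_B+1$. Build a family of blocks in three steps.

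1. Take $\theta$ triples.
2. Go through the good blocks with $\omega_B\ge1$. Add each one if $\sum R_B$ stays at most $d$, and refuse it otherwise.
3. Add unused line blocks until $\sum R_B=d$ or none remain.

If $\sum R_B$ reaches $d$, then $\sum(a_B+e_B)\ge d+\theta=E+1$, contradicting (7).

If a block $B$ was refused, the shortfall from $d$ after step 2 is at most $R_B-1\le2\omega_B$. In this case $b\le\omega-\omega_B+1$. By (10), the number of line blocks available in step 3 is at least
$$c-b-\theta\ge d+1-b\ge\omega+\omega_B+1>2\omega_B.$$
So $\sum R_B$ reaches $d$, which we have excluded.

In the only remaining case, the family contains every good block. Each other block has $\chi_B+e_B\le\omega_B$. The family therefore satisfies
$$\sum(a_B+e_B)\ge c+E-\omega>E,$$
which again contradicts (7). ∎

### A.4 Equally Spaced Sample Times

We use three classical facts. Let $X\subseteq\mathbb P^d(\mathbb C)$ be a reduced, irreducible curve that lies in no hyperplane. Let $q\ge d$ be its degree and $\gamma$ its arithmetic genus. Write $x_+=\max(x,0)$.

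- **(C1)** If $X$ is rational, then $\gamma=\sum_{y\in X}\lambda_y$, where $\lambda_y$ is the delta invariant at $y$. If $X$ has $m$ branches at $y$, then $\lambda_y\ge m-1$. If in addition $X$ lies on a surface that is smooth at $y$, then $\lambda_y\ge\binom m2$.
- **(C2)** (Castelnuovo; see [13] or [14, Theorem 2.5].) If $d\ge2$, then $\gamma\le\sum_{j\ge1}\big(q-1-j(d-1)\big)_+$. If $d=1$, then $q=1$ and $\gamma=0$.
- **(C3)** (Eisenbud and Harris [13, Theorem 3.15].) If $d\ge4$, $q\ge2d+3$ and $\gamma>1+\sum_{j\ge1}(q-jd)_+$, then $X$ lies on a surface of minimal degree $d-1$.

The threshold in (C3) is at least the number $\pi_1(q,d)$ of [13]. A surface of minimal degree is a smooth scroll, the Veronese surface, or a cone over a rational normal curve. It therefore has at most one singular point.

*Proof of Theorem 4.* Lemma 1 gives a critical system with $c\ge n-\omega$. By (10) and (S3), $2\omega\le E\le c$. Hence $c\ge2n/3$ and $c-E/2\ge n/3$. Pass to a reduced system by Lemma 3, and let all symbols now refer to that system. Then
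$$L\ge c-\omega\ge c-E/2\ge n/3>20.\tag{11}$$

A basis of $U$, with common factors removed, defines a map $\mathbb P^1\to\mathbb P^d$. Its image $X$ is a rational curve that lies in no hyperplane. By Lüroth's theorem, the map factors as $\psi\circ\rho$, where $\psi:\mathbb P^1\to X$ is the normalization and $\rho$ is a rational function of some degree $\kappa$. We have
$$\kappa d\le\kappa q\le d+E\le4d-1,$$
so $\kappa\le3$. On a line block, (S2) and $r(B)=1$ show that the evaluation vectors of the basis are nonzero and proportional. Thus each line block maps to a single point of $X$.

*The case $\kappa=1$ is impossible.* Suppose the line blocks $B_1,\dots,B_k$ map to $y$. By (C1),
$$\lambda_y\ge\sum_i(|B_i|-1)+k-1.\tag{12}$$
Summing over $y$ gives $\gamma\ge L+\tau>20$. For $d\le3$, the bound $q\le4d-1$ and (C2) give $\gamma\le20$. Hence $d\ge4$.

Put
$$\Sigma=\sum_{j\ge1}(d+E-jd)_+=3E-3d\ge3d,$$
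where we have used $2d\le E<3d$. By Lemma 4, (S3) and (9),
$$\gamma\ge L+\tau\ge2E+2-3\omega\ge\Sigma+3.\tag{13}$$
Since $q\le d+E\le4d-1$, only the first four terms in (C2) can be nonzero. They exceed the corresponding terms of $\Sigma$ by at most $0,1,2,2$. Therefore
$$\gamma\le\Sigma+5.\tag{14}$$

If $q\le2d+2$, then (C2) gives $\gamma\le d+5$, contrary to (13). So $q\ge2d+3$. By (13) and (C3), $X$ lies on a surface with at most one singular point.

At a smooth point $y$ of this surface, (C1) improves (12) to $\lambda_y\ge\sum_i\binom{|B_i|}{2}$. This exceeds $\sum_i(|B_i|-1)$ by the number of triples over $y$. At the possible singular point, the term $k-1$ in (12) is at least that number minus one. Hence
$$\gamma\ge L+2\tau-1\ge\Sigma+2+\tau,$$
and (14) forces $\tau\le3$. But Lemma 4 gives $\tau\ge2d-2\omega>3d/2\ge6$, a contradiction.

*A count for $\kappa\ge2$.* Now $q<2d$, so (C2) gives $\gamma\le q-d$. Let $Z\subset\mathbb P^1$ be the preimage under $\psi$ of the points of $X$ with at least two branches. By (C1), $|Z|\le2\gamma$. Call a line block *split* if $\rho$ is not constant on it. Every split block lies in $\rho^{-1}(Z)$. So the number of points in split blocks is at most
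$$2\kappa(q-d)\le2(d+E-\kappa d).\tag{15}$$

*The case $\kappa=2$ is impossible.* Every triple is split, so (15) gives $3\tau\le2(E-d)$. But Lemma 4 gives $3\tau\ge3E-6\omega\ge2E+2d-6\omega>2E$.

*The case $\kappa=3$.* By (15) and (9), at most $E-2d\le(E-8\omega)/3$ line blocks are split. By (11), the number of line blocks on which $\rho$ is constant is at least
$$c-\omega-\frac{E-8\omega}{3}\ge c-\frac E2\ge\frac n3.$$
Choosing two times from each of these blocks gives the required pairs. ∎

The last ingredient is a consequence of the theorem of Bombieri and Pila [15]. A real plane curve that is irreducible over $\mathbb C$ and has degree between $2$ and $6$ contains $O(M^{2/3})$ integer points of $[1,M]^2$, with an absolute implied constant.

*Proof of Theorem 3.* The stencils of Sections 3.1 and 3.3 are uniform, and Section 3.3 applies whenever $2n+\lceil3p/4\rceil<3n-1$. The upper bound follows as in Theorem 2.

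For the lower bound, Lemma 1 gives $M\ge n+p+1$. It remains to exclude, for large $n$, a uniform $p$-correcting stencil with $M\le3n-2$ and $M<2n+3p/4$. Condition (b) is invariant under affine changes of time, so we may take the times to be $1,\dots,M$.

Let $n>60$, and write the function of Theorem 4 in lowest terms as $\rho=\alpha/\beta$. The polynomial
$$\alpha(s)\beta(t)-\alpha(t)\beta(s)$$
is nonzero and has degree at most $6$. It has at least $n/3$ integer zeros in $[1,M]^2$ with $s\ne t$. We count these zeros on each of its irreducible factors over $\mathbb C$.

- A factor that is not proportional to a real polynomial shares its real zeros with its complex conjugate. By Bézout's theorem, it has at most $36$ of them.
- A real factor of degree at least $2$ has $O(M^{2/3})$ integer zeros in the square, by [15].
- A real linear factor involves both variables, because $\alpha$ and $\beta$ are coprime and $\rho$ is not constant. Its zero set is therefore $t=\ell(s)$ for an invertible real affine map $\ell$ with $\rho\circ\ell=\rho$. The automorphisms of $\mathbb C(t)$ over $\mathbb C(\rho)$ form a group whose order divides $3$, so $\ell\circ\ell\circ\ell$ is the identity. A real affine map with this property is itself the identity. Such a factor has no zero with $s\ne t$.

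Since $M<3n$, we obtain $n/3\le C'n^{2/3}$ with an absolute constant $C'$. This fails for all $n$ beyond an absolute constant $n_0$. ∎
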